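# Optimal Euclidean Embeddings of Flat Tori with Implications for Shift-Invariant Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data with symmetries are usually compared in one of two ways. One can search for the symmetry that best aligns two inputs, or one can compute invariant features and take their Euclidean distance. How closely can the second approach reproduce the first? For periodic inputs in $n$ dimensions, which form a flat torus, the worst-case distortion was known to lie between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. We close this gap with an upper bound of $(1+\sqrt2)\sqrt n$. The same bound holds on every compact homogeneous manifold of nonnegative curvature. We then construct invariant features of distortion $O(\sqrt n)$ for every closed abelian group of unitary transformations of $\mathbb C^n$, which includes discrete and continuous shifts of signals. This order is also optimal. The features align the input to a random template, and an obstacle problem removes the discontinuities of that alignment.

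## 1 Introduction

Many learning problems have inputs that are defined only up to a symmetry. Angles and positions in a crystal are periodic, signals are recorded with unknown delays, and images have unknown orientations. The natural distance between two such inputs is the residual after optimal alignment. Kernel methods and fast nearest-neighbor search, however, require Euclidean features. This has motivated a search for invariant features that preserve alignment distances with small distortion [3, 5, 6].

The best achievable distortion has remained unknown even for periodicity. Khot and Naor [14] showed that some $n$-dimensional flat tori require distortion $\Omega(\sqrt n)$, and gave an upper bound of $O(n^{3n/2})$. Haviv and Regev [12] improved this to $O(n\sqrt{\log n})$, and Agarwal, Regev and Tang [1] to $O(\sqrt{n\log n})$. The recent account of invariant embeddings in [3, §1.2.4] lists this last bound as the best known.

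Less is known for groups that act linearly, such as shifts of signals. The distortion is finite in finite dimension [3, Appendix B], but infinite for shifts of square-summable sequences [7]. For a finite group $G$, there are bounds of order $|G|^{5/2}\sqrt{\log|G|}$ [17] and bounds that are at least exponential in the dimension [9]. We know of no published bound polynomial in the dimension that covers all abelian groups.

We show that the worst-case distortion is $\Theta(\sqrt n)$ both for flat tori and for abelian linear groups. The embedding in [1] combines Gaussian features across many length scales. Ours solves one concave maximization problem, which treats all scales together.

Section 2 reviews alignment distances and the features we use. Section 3 treats flat tori and homogeneous spaces, and Section 4 treats abelian linear groups. Section 5 gives the matching lower bounds and shows that polynomially many Fourier features suffice on any torus.

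## 2 Review of Alignment Distances and Invariant Features

A map $\Phi$ from a metric space into a Hilbert space has **distortion** at most $D$ if, after rescaling,
$$d(x,y)\le\|\Phi(x)-\Phi(y)\|\le D\,d(x,y)\qquad\text{for all }x,y.$$
The **Euclidean distortion** $c_2$ of the space is the infimum of such $D$. It measures how well the metric can be reproduced by a positive semidefinite kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$.

### 2.1 Distances that align inputs

For a closed group $G$ of Euclidean isometries, the **alignment distance** is
$$d_G(x,y)=\min_{g\in G}|x-gy|.$$
It is a metric on the set of orbits $Gx$. Translations by a full-rank lattice $L\subset\mathbb R^n$ give the **flat torus** $\mathbb R^n/L$.

Flat tori belong to a larger class. Let $\mathcal M$ be a compact connected $n$-dimensional Riemannian manifold without boundary, with nonnegative sectional curvature. It is **homogeneous** if its isometries act transitively. Examples include every quotient of a compact connected Lie group, with a bi-invariant metric, by a closed subgroup. Such quotients describe the poses of symmetric objects.

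All integrals use the volume normalized to have total mass one. We write $H^1$ for the Sobolev space of square-integrable functions with square-integrable gradient. Put $f_x(z)=\frac12d(x,z)^2$. We need three standard facts.

1. If $m$ is a midpoint of $x$ and $y$, then
$$\tfrac12(f_x+f_y)\le f_m+\tfrac18d(x,y)^2.\tag{1}$$
2. For almost every $z$,
$$|\nabla f_x(z)-\nabla f_y(z)|\ge d(x,y).\tag{2}$$
3. We have $\Delta f_x\le n$ weakly, meaning that
$$-\int\langle\nabla f_x,\nabla\varphi\rangle\le n\int\varphi\qquad\text{for all nonnegative }\varphi\in H^1.\tag{3}$$

The first two are the triangle and hinge forms of Toponogov's theorem [19]. The third is the Laplacian comparison theorem [21, Chapter I].

**The flat case.** For tori these facts are elementary. Let $\Gamma$ be a closed subgroup of $\mathbb R^n$, equipped with any inner product, and let $f(z)=\frac12\min_{\gamma\in\Gamma}|z-\gamma|^2$. The function $f-\frac12|\cdot|^2$ is a minimum of affine functions, so it is concave. This gives (1) and (3) for $f_x=f(\cdot-x)$. Wherever $f$ is differentiable,
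$$\nabla f(z)=z-\gamma\quad\text{for a minimizing }\gamma\in\Gamma.\tag{4}$$
Hence $\nabla f_x(z)-\nabla f_y(z)\in y-x+\Gamma$, which gives (2).

### 2.2 Features that select a representative

Suppose that an invariant map satisfies $\Phi(x)\in Gx$. Then $\Phi(x)$ and $\Phi(y)$ form one feasible alignment, so $|\Phi(x)-\Phi(y)|\ge d_G(x,y)$. Only an upper Lipschitz bound remains to be proved.

Harvey, Larsen and Williams [11] use this comparison for the **Procrustes distance** $\mathcal P(X,Y)=\min_Q\|X-YQ\|_F$. Here $Q$ is orthogonal, and the matrices are padded with zero columns as needed. This distance equals the Bures distance between $XX^\top$ and $YY^\top$, so $S_X=(XX^\top)^{1/2}$ can serve as a representative of $X$. Together with the Araki–Yamagami inequality [2], this gives
$$\mathcal P(X,Y)\le\|S_X-S_Y\|_F\le\sqrt2\,\mathcal P(X,Y).\tag{5}$$

For many groups, no continuous choice of representative exists [8]. On a torus, (4) shows that $z-\nabla f_x(z)$ is the representative of $x$ closest to the template $z$. It jumps whenever two representatives are tied. We will remove these jumps by giving up exact alignment on a small fraction of the templates.

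## 3 Optimal Embeddings of Flat Tori and Homogeneous Spaces

**Theorem 1.** *Let $\mathcal M$ be a compact connected homogeneous Riemannian manifold of dimension $n$ with nonnegative sectional curvature. There is a map $\Phi$ from $\mathcal M$ into a Hilbert space such that*
$$d(x,y)\le\|\Phi(x)-\Phi(y)\|\le(1+\sqrt2)\sqrt n\;d(x,y).$$
*Its kernel is invariant under all isometries of $\mathcal M$. In particular, $c_2(\mathbb R^n/L)\le(1+\sqrt2)\sqrt n$ for every full-rank lattice $L$.*

Fix $\lambda>0$. For a Lipschitz function $f$, consider the **obstacle problem**
$$W[f]=\max\{J(u):u\in H^1,\ u\le f\},\qquad J(u)=\int\Big(\lambda u-\tfrac12|\nabla u|^2\Big).\tag{6}$$
The linear term pushes $u$ up against $f$, while the gradient term rounds off the ridges of $f$. The theorem rests on the following properties.

**Lemma 1.** *On any compact connected Riemannian manifold without boundary, (6) has a unique maximizer $u_f$. For Lipschitz functions $f,g,h$ and a constant $c$, the following hold.*

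*(a) If $f\le g+c$, then $u_f\le u_g+c$.*

*(b) If $\frac12(f+g)\le h+c$ and $W[f]=W[g]=W[h]$, then $\int|\nabla u_f-\nabla u_g|^2\le8\lambda c$.*

*(c) If $\Delta f\le n$ weakly, then $\nabla u_f=\nabla f$ outside a set of volume at most $n/(\lambda+n)$.*

To deduce the theorem, let $\Psi(x)=\nabla u_{f_x}$, viewed in the Hilbert space of square-integrable vector fields. Homogeneity makes $W[f_x]$ independent of $x$. Part (b) and (1) therefore give
$$\|\Psi(x)-\Psi(y)\|^2\le\lambda\,d(x,y)^2.$$
By part (c) and (3), the identities $\Psi(x)=\nabla f_x$ and $\Psi(y)=\nabla f_y$ hold together on a set of volume at least $1-2n/(\lambda+n)$. Integrating the square of (2) over this set gives
$$\|\Psi(x)-\Psi(y)\|^2\ge\frac{\lambda-n}{\lambda+n}\,d(x,y)^2.$$
For $\lambda=(1+\sqrt2)n$, the ratio of the two constants is
$$\frac{\lambda(\lambda+n)}{\lambda-n}=(1+\sqrt2)^2n.$$
A multiple of $\Psi$ is thus the required map. For any isometry $g$, uniqueness gives $u_{f_{gx}}=u_{f_x}\circ g^{-1}$, so the kernel is invariant. ∎

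We prove Lemma 1 in Appendix A.1. Its ingredients are classical in the theory of variational inequalities [15]. Averaging solutions is the usual way to pass a one-sided second derivative bound from an obstacle to the solution [4], and part (c) is an integrated form of the Lewy–Stampacchia inequality [16]. Générau, Oudet and Velichkov [10] studied (6) with the unsquared distance as obstacle, in order to approximate the cut locus. Our contribution is its use as an embedding.

## 4 Optimal Invariant Features for Commuting Symmetries

We next consider a closed abelian group $G\le U(n)$. Real orthogonal groups are included through $\mathbb R^n\subset\mathbb C^n$. Examples are cyclic shifts of signals and images, continuous shifts of signals with finitely many frequencies, and planar rotations of images in a steerable basis. Write $\mathbb T^n=\mathbb R^n/2\pi\mathbb Z^n$.

**Theorem 2.** *Let $G\le U(n)$ be closed and abelian, and let $0<\varepsilon<1$. There is a $G$-invariant map $\Phi:\mathbb C^n\to L^2(\mathbb T^n;\mathbb C^n)$ such that, for all $x,y$ and a uniformly random $z\in\mathbb T^n$,*
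$$\Pr\big[\Phi(x)(z)\in Gx\big]\ge1-\varepsilon,\tag{7}$$
$$\|\Phi(x)-\Phi(y)\|\le15\sqrt{n/\varepsilon}\;d_G(x,y).\tag{8}$$
*Consequently, $c_2(\mathbb C^n/G)\le30\sqrt{2n}$.*

The consequence follows by taking $\varepsilon=1/4$. With probability at least $1/2$, both outputs lie in their respective orbits, so $\|\Phi(x)-\Phi(y)\|^2\ge\frac12d_G(x,y)^2$.

**A family of tori.** After a unitary change of basis,
$$G=\{\operatorname{diag}(e^{i\gamma_1},\dots,e^{i\gamma_n}):\gamma\in\Gamma\},$$
where $\Gamma$ is a closed subgroup of $\mathbb R^n$ containing $2\pi\mathbb Z^n$. Write $x_j=r_je^{i\theta_j}$. The group moves only the phases, but the relevant metric on phases depends on the amplitudes $r$.

For weights $w\in(0,\infty)^n$, give $\mathbb T^n$ the metric $\sum_jw_j\,dz_j^2$. Its normalized volume does not depend on $w$. Set $\lambda=n/\varepsilon-n$ and
$$f_w(z)=\tfrac12\min_{\gamma\in\Gamma}\sum_jw_j(z_j-\gamma_j)^2,\qquad J_w(u)=\int\Big(\lambda u-\sum_j\frac{(\partial_ju)^2}{2w_j}\Big).$$
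Let $u_w$ maximize $J_w$ subject to $u\le f_w$, and let $W(w)$ be the maximum. The Riemannian gradient of $u_w$ has coordinates
$$p^w_j=\partial_ju_w/w_j.$$
By uniqueness, $p^w$ is $\Gamma$-periodic. By Lemma 1(c) and the flat case of Section 2.1,
$$\Pr\big[z-p^w(z)\in\Gamma\big]\ge1-\varepsilon.\tag{9}$$

The difficulty is to control how $p^w$ changes with the amplitudes. For this we adjust the natural weights $w_j=r_j^2$ by bounded factors, using a proximal step in the sense of Moreau [18].

**Lemma 2.** *There is a choice of weights $w(r)$ for $r\in(0,\infty)^n$, with $r_j^2\le w_j(r)\le4r_j^2$, such that for all $r,r'$,*
$$\sum_j\min(r_j,r_j')^2\,\big\|p_j^{w(r)}-p_j^{w(r')}\big\|_{L^2}^2\le5\pi^2(\lambda+1)\,|r-r'|^2.$$

The proof is in Appendix A.2. We now derive Theorem 2 from it. For $x$ with no zero coordinate, define
$$\Phi(x)(z)_j=r_j\exp\Big(i\big[z_j-p_j^{w(r)}(z-\theta)\big]\Big).$$
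This map is well defined and invariant because $p^{w(r)}$ is $\Gamma$-periodic. By (9), with probability at least $1-\varepsilon$ its phase vector lies in $\theta+\Gamma$. This proves (7) for such $x$.

Let $y_j=r_j'e^{i\theta_j'}$ also be nonzero, with phases chosen so that $|\theta_j-\theta_j'|\le\pi$. We pass through the point $\tilde x_j=r_je^{i\theta_j'}$, which satisfies
$$|\tilde x-y|=|r-r'|\le|x-y|,\qquad|x-\tilde x|\le2|x-y|.$$

**Changing the phases.** Put $w=w(r)$. The translates of $f_w$ by $\theta$, $\theta'$ and $(\theta+\theta')/2$ all have the same optimal value. They satisfy the hypothesis of Lemma 1(b) with $c=\frac18\sum_jw_j(\theta_j-\theta_j')^2$. Hence
$$\begin{aligned}\|\Phi(x)-\Phi(\tilde x)\|^2&\le\sum_jw_j\big\|p_j^w(\cdot-\theta)-p_j^w(\cdot-\theta')\big\|_{L^2}^2\\&\le\lambda\sum_jw_j(\theta_j-\theta_j')^2\le\pi^2\lambda\,|x-\tilde x|^2.\end{aligned}$$
The first step uses $r_j^2\le w_j$. The last uses $w_j\le4r_j^2$ and $|t|\le\frac\pi2|e^{it}-1|$ for $|t|\le\pi$.

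**Changing the amplitudes.** For $a,b\ge0$ and real $s,t$,
$$|ae^{is}-be^{it}|\le|a-b|+\min(a,b)\,|s-t|.$$
Lemma 2 therefore gives
$$\|\Phi(\tilde x)-\Phi(y)\|\le\big(1+\pi\sqrt{5(\lambda+1)}\big)|r-r'|.$$

**Combining the estimates.** Since $\lambda+1\le n/\varepsilon$, the Lipschitz constant of $\Phi$ is at most
$$2\pi\sqrt\lambda+1+\pi\sqrt{5(\lambda+1)}\le15\sqrt{n/\varepsilon}.$$
Thus $\Phi$ extends continuously to $\mathbb C^n$ and remains invariant. Replacing $y$ by its best-aligned copy gives (8).

Finally, (7) survives the extension. If $x_k\to x$, then $\operatorname{dist}(\Phi(x_k)(z),Gx_k)$ converges in $L^2$ to $\operatorname{dist}(\Phi(x)(z),Gx)$. When each term vanishes with probability at least $1-\varepsilon$, so does the limit, by the portmanteau theorem for the closed set $\{0\}$. ∎

**Application to neural representations.** Suppose that two networks respond to $M$ periodic stimuli whose starting phase is unknown. A natural distance between their $M$-row response matrices is $\min_{g\in G}\mathcal P(X,gY)$, where $G\le O(M)$ is a closed abelian group of shifts. We have $S_{gY}=gS_Yg^\top$. Applying Theorem 2 to this conjugation action, with $n=M^2$, and using (5) gives features of distortion at most $60M$, whatever the widths of the networks. We do not claim that this particular bound is sharp.

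## 5 Lower Bounds and Finite Feature Maps

### 5.1 The order $\sqrt n$ is necessary

The lower bound for tori is due to Khot and Naor [14]. To obtain an explicit constant, we use the version in [13], also stated in [3, §1.2.4]:
$$c_2(\mathbb R^n/L)\ge\frac{\pi}{\sqrt n}\,\ell(L^*)\,\mu(L).\tag{10}$$
Here $L^*$ is the dual lattice, $\ell(L^*)$ is the length of its shortest nonzero vector, and $\mu(L)$ is the covering radius of $L$.

Let $R_n$ be the radius of the ball of unit volume, so that $R_n^2>n/(2\pi e)$. The Minkowski–Hlawka theorem provides a lattice of covolume one with $\ell(L^*)\ge R_n$. Comparing volumes gives $\mu(L)\ge R_n$. Together with Theorem 1, this yields
$$\frac{\sqrt n}{2e}\le\sup_Lc_2(\mathbb R^n/L)\le(1+\sqrt2)\sqrt n.$$

Tori also obstruct linear actions, an idea used in [7] for infinite shifts. The right side of (10) is continuous in $L$, invariant under scaling, and strictly above $\sqrt n/(2e)$ for the lattice just chosen. We may therefore take $L$ rational and rescale it to contain $2\pi\mathbb Z^n$. Then $\Gamma=L$ defines a finite abelian group $G$. On vectors whose amplitudes all equal one, $d_G$ lies between $2/\pi$ times the torus distance and the torus distance itself. Hence
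$$\frac{\sqrt n}{\pi e}\le\sup_{G\le U(n)\text{ closed abelian}}c_2(\mathbb C^n/G)\le30\sqrt{2n}.$$

### 5.2 Polynomially many Fourier features suffice on a torus

On a torus, the kernel of Theorem 1 is translation invariant. It can therefore be sampled in the manner of random Fourier features [20]. The number of samples needed does not depend on the lattice.

**Theorem 3.** *For every full-rank lattice $L\subset\mathbb R^n$, there are $m=O(n^3\log(2n))$ frequencies $\xi_k\in2\pi L^*$ and weights $b_k>0$ such that*
$$x\mapsto\big(b_ke^{i\langle\xi_k,x\rangle}\big)_{k=1}^m$$
*embeds $\mathbb R^n/L$ with distortion at most $14\sqrt n$.*

The proof is in Appendix A.3. It shows that only distances near the successive minima of $L$ need to be checked.

## 6 Discussion

For periodic inputs and for commuting linear symmetries, replacing alignment by invariant features costs a factor of $\Theta(\sqrt n)$ in the worst case. The square root comes from a tradeoff in the parameter $\lambda$. The features fail to be exact representatives on at most a fraction $n/(\lambda+n)$ of templates, and their squared Lipschitz constant is $O(\lambda+1)$. A small constant failure probability is enough for an embedding, so we can take $\lambda$ proportional to $n$.

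Two limitations remain. First, our results concern existence. We give no efficient algorithm for solving (6) in high dimension or for sampling the frequencies in Theorem 3. Second, the argument does not cover general nonabelian linear groups. Lemma 1(b) needs the optimal value to be constant, and Lemma 2 handles its variation only along the amplitudes. We leave open whether $O(\sqrt n)$ holds for every compact subgroup of $O(n)$.

## Appendix A: Proofs

We use two standard properties of $H^1$ [15, Chapter II]. It is closed under pointwise minima and maxima, and two of its elements have the same gradient almost everywhere on the set where they agree.

### A.1 Proof of Lemma 1

The function $f$ is admissible in (6). On the set of admissible $u$ with $J(u)\ge J(f)$, we have $\int u\le\int f$, so both $\int|\nabla u|^2$ and $|\int u|$ are bounded. By the Poincaré inequality, this set is bounded in $H^1$. It is also closed and convex, and $J$ is weakly upper semicontinuous. A maximizer therefore exists.

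The parallelogram law gives
$$J\Big(\frac{u+v}2\Big)=\frac{J(u)+J(v)}2+\frac18\int|\nabla u-\nabla v|^2.\tag{11}$$
Two maximizers must thus have the same gradient. They then have the same integral, and so they coincide.

**Part (a).** Since $u_{g+c}=u_g+c$, we may assume $c=0$. The function $\min(u_f,u_g)$ is admissible for $f$, and $\max(u_f,u_g)$ is admissible for $g$. Their objective values sum to $J(u_f)+J(u_g)$, so both are optimal. Uniqueness gives $\min(u_f,u_g)=u_f$.

**Part (b).** The function $\frac12(u_f+u_g)-c$ is admissible for $h$. By (11),
$$W[h]\ge\frac{W[f]+W[g]}2+\frac18\int|\nabla u_f-\nabla u_g|^2-\lambda c.$$
The optimal values cancel, which proves the claim.

**Part (c).** Put $q=f-u_f\ge0$, and let $\psi=\min(q/\eta,1)$ for $\eta>0$. The function $u_f+t\psi$ is admissible whenever $|t|\le\eta$. The derivative of its objective at $t=0$ must vanish, so
$$\lambda\int\psi=\int\langle\nabla u_f,\nabla\psi\rangle\le\int\langle\nabla f,\nabla\psi\rangle\le n\int(1-\psi).$$
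The first inequality uses $\langle\nabla q,\nabla\psi\rangle\ge0$. The second is the weak Laplacian bound with test function $1-\psi$. Hence $\int\psi\le n/(\lambda+n)$.

As $\eta\downarrow0$, the function $\psi$ increases to the indicator of $\{q>0\}$. This set therefore has volume at most $n/(\lambda+n)$. Almost everywhere outside it, $\nabla u_f=\nabla f$. ∎

### A.2 Proof of Lemma 2

Put $K=\pi^2(\lambda+1)$, and let $e_j$ be the $j$th coordinate vector.

**Step 1: the function $W$ is concave.** The obstacle $f_w(z)$ is a minimum of linear functions of $w$, so the constraint $u\le f_w$ is convex in $(u,w)$. The objective $J_w(u)$ is jointly concave because $(a,b)\mapsto a^2/b$ is convex for $b>0$. Thus $W$ is concave, and hence continuous, on $(0,\infty)^n$.

We also need a quantitative form. Let $\bar w=(w+w')/2$, so that $(u_w+u_{w'})/2$ is admissible for $\bar w$. We evaluate its objective using the identity
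$$as^2+bt^2-\frac{(as+bt)^2}{a+b}=\frac{ab}{a+b}(s-t)^2,$$
with $a=w_j$, $b=w_j'$, $s=p_j^w$ and $t=p_j^{w'}$. This gives
$$2W(\bar w)-W(w)-W(w')\ge\frac12\sum_j\frac{w_jw_j'}{w_j+w_j'}\big\|p_j^w-p_j^{w'}\big\|_{L^2}^2.\tag{12}$$

**Step 2: the slopes of $W$ are bounded.** We claim that for $t\ge0$,
$$0\le W(w+te_j)-W(w)\le Kt/2.\tag{13}$$
Increasing $w_j$ raises both the obstacle and the objective, which gives the left inequality.

Since $2\pi e_j\in\Gamma$, every minimizer in the definition of $f_w(z)$ has $|z_j-\gamma_j|\le\pi$. This has two consequences. First, $|\partial_jf_w|\le\pi w_j$, so $f_w(\cdot+se_j)\le f_w+\pi w_j|s|$ for all $s$. Lemma 1(a) transfers this inequality to $u_w$, and therefore $|p_j^w|\le\pi$ almost everywhere. Second, for $w'=w+te_j$ we have $f_{w'}\le f_w+\pi^2t/2$.

It follows that $u_{w'}-\pi^2t/2$ is admissible for $w$, and
$$W(w')-W(w)\le\frac{\lambda\pi^2t}2+\frac12\Big(\frac1{w_j}-\frac1{w_j'}\Big)\int(\partial_ju_{w'})^2\le\frac{\pi^2t}2\Big(\lambda+\frac{w_j'}{w_j}\Big).$$
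Dividing by $t$ and letting $t\downarrow0$ bounds the right derivative by $K/2$. Concavity then gives (13).

**Step 3: choice of weights.** For $\rho\in(0,\infty)^n$, write $\rho^2$ for the coordinatewise square, and define
$$E_r(\rho)=W(\rho^2)-K|\rho-r|^2.$$
Choose $\rho$ to maximize $E_r$ over the compact box $\prod_j[r_j,2r_j]$, and set $w(r)=\rho^2$.

This point maximizes $E_r$ over all of $(0,\infty)^n$, because any other point can be moved into the box one coordinate at a time without decreasing $E_r$. Indeed, raising a coordinate $s<r_j$ to $r_j$ does not decrease either term. Lowering a coordinate $s>2r_j$ to $2r_j$ reduces $W$ by at most $\frac K2(s+2r_j)(s-2r_j)$, by (13). It reduces the penalty by $Ks(s-2r_j)$, which is larger.

**Step 4: stability.** Let $\rho,\rho'$ be the points chosen for $r,r'$. Put $w=\rho^2$, $w'=\rho'^2$ and $\bar\rho=\sqrt{\bar w}$. Then $\bar\rho=\frac12(\rho+\rho')+\delta$, where
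$$\delta_j=\frac{(\rho_j-\rho_j')^2}{4\bar\rho_j+2(\rho_j+\rho_j')}\ge\frac{(\rho_j-\rho_j')^2}{10(r_j+r_j')}.$$
Here we used $\bar\rho_j\le(\rho_j+\rho_j')/\sqrt2$ and $\rho_j+\rho_j'\le2(r_j+r_j')$.

Now add the inequalities $E_r(\bar\rho)\le E_r(\rho)$ and $E_{r'}(\bar\rho)\le E_{r'}(\rho')$. Since $2|\bar\rho|^2=|\rho|^2+|\rho'|^2$, we obtain
$$\begin{aligned}2W(\bar w)-W(w)-W(w')&\le2K\big[\langle r,\rho-\bar\rho\rangle+\langle r',\rho'-\bar\rho\rangle\big]\\&=K\langle r-r',\rho-\rho'\rangle-2K\langle r+r',\delta\rangle\\&\le K|r-r'|\,|\rho-\rho'|-\tfrac K5|\rho-\rho'|^2\\&\le\tfrac54K|r-r'|^2.\end{aligned}$$
Finally, $w_jw_j'/(w_j+w_j')\ge\frac12\min(r_j,r_j')^2$. Substituting both bounds into (12) proves the lemma. ∎

### A.3 Proof of Theorem 3

Write $|x|_L=\operatorname{dist}(x,L)$, and let $D(x)=\|\Phi(x)-\Phi(0)\|$ for the map of Theorem 1. Then $|x|_L^2\le D(x)^2\le6n|x|_L^2$. Since $\Phi(x)$ is a translate of $\Phi(0)$, Parseval's identity gives coefficients $a_\xi\ge0$ with
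$$D(x)^2=\sum_{\xi\in2\pi L^*\setminus\{0\}}a_\xi\frac{|e^{i\langle\xi,x\rangle}-1|^2}{|\xi|^2}.$$
Applying Fatou's lemma to $D(tv)^2/t^2$ as $t\to0$ shows that $\sum_\xi a_\xi\,\xi\xi^\top/|\xi|^2\preceq6nI$. Taking traces gives $S:=\sum_\xi a_\xi\le6n^2$.

Sample $\xi_1,\dots,\xi_m$ independently with probabilities $a_\xi/S$, and set $b_k=\sqrt{S/m}\,/|\xi_k|$. The distance between the resulting features of $x$ and $y$ is $\widehat D(x-y)$, where
$$\widehat D(x)^2=\sum_kb_k^2\,|e^{i\langle\xi_k,x\rangle}-1|^2.$$
The function $\widehat D$ is even, subadditive and $L$-periodic, and $\mathbb E\widehat D(x)^2=D(x)^2$.

We use the Chernoff bounds [22]. Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. If its mean has norm at most $\mu$, then its norm exceeds $2\mu$ with probability at most $n(e/4)^{\mu/R}$. In the scalar case, if its mean is at least $\mu$, then it falls below $\mu/2$ with probability at most $e^{-\mu/(8R)}$.

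**Upper bound.** The matrix $\sum_kb_k^2\xi_k\xi_k^\top$ has norm at most $12n$, except with probability at most $n(e/4)^{m/n}$. On this event,
$$\widehat D(x)\le\sqrt{12n}\,|x|_L\qquad\text{for all }x.\tag{14}$$

**Lower bound near the successive minima.** Let $\ell_i$ be the least radius of a closed ball about the origin that contains $i$ linearly independent lattice vectors, and put $\ell_0=0$. For each $1\le i\le n$, take a net of mesh $\ell_i/(100\sqrt n)$ in the ball of radius $8n\ell_i$. These nets can be chosen with at most $n(1+1600n^{3/2})^n$ points in total.

Each term of $\widehat D(y)^2$ is at most $6n^2|y|_L^2/m$. For a fixed $y$, the inequality $\widehat D(y)\ge|y|_L/\sqrt2$ therefore fails with probability at most $e^{-m/(48n^2)}$. By a union bound, for some $m=O(n^3\log(2n))$ there is a sample that satisfies (14) and satisfies this inequality at every net point. Fix that sample.

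If $|x|_L\in[\ell_i/4,\,8n\ell_i]$, then a shortest representative of $x$ lies within $|x|_L/(25\sqrt n)$ of a net point. Hence
$$\widehat D(x)\ge\Big(\frac{24}{25\sqrt2}-\frac{\sqrt{12}}{25}\Big)|x|_L\ge\tfrac12|x|_L.\tag{15}$$

**Lower bound at the remaining scales.** Let $V_i$ be the span of $i$ independent lattice vectors of length at most $\ell_i$. Rounding along their Gram–Schmidt directions shows that every point of $V_i$ is within $\eta_i=\sqrt n\,\ell_i/2$ of $L$. In particular, $|x|_L\le\eta_n$ for all $x$.

Suppose that $|x|=|x|_L>0$ lies in none of the intervals above. Then for some $0\le i<n$,
$$8n\ell_i<|x|<\ell_{i+1}/4.$$
Let $x'$ be the projection of $x$ onto $V_i^\perp$. We have $|x-x'|_L\le\eta_i$, and so $0<|x|-\eta_i\le|x'|\le|x|$. Choose a positive integer $k$ with $k|x'|\in[\ell_{i+1}/4,\,\ell_{i+1}/2]$.

Lattice vectors in $V_i$ are orthogonal to $x'$, and those outside $V_i$ have length at least $\ell_{i+1}$. It follows that $|kx'|_L=k|x'|$. By subadditivity and (15),
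$$\widehat D(x')\ge\widehat D(kx')/k\ge|x'|/2.$$
Using (14), we conclude that
$$\widehat D(x)\ge\tfrac12(|x|-\eta_i)-\sqrt{12n}\,\eta_i\ge\tfrac12|x|-2n\ell_i\ge\tfrac14|x|.$$
The distortion is therefore at most $4\sqrt{12n}<14\sqrt n$. ∎
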